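# A Dimension-Free Separation Principle for Dynamic Contracts with a Risk-Averse Cyber Risk Manager

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asset owner who delegates the protection of a network sees the risk outcome but not the manager's effort. Chen, Zhu and Başar obtained separation and certainty equivalence principles for this problem when the manager values the terminal payment linearly. We extend the separation principle, with an explicit error, to every strictly increasing concave utility on the real line. We assume that the owner is risk neutral, that effort and terminal payment are unconstrained, and that the volatility is bounded and invertible. The effort cost is strongly convex, with curvature at most $\Lambda$ in units of the noise, and the negative part of the loss has exponential moments. We study the contract that pays a fixed fee minus the realized loss. Its excess cost over the optimum is at most twice the cost of raising the manager's reservation utility by $5\Lambda/4$. The constants do not depend on the network, the horizon, the loss or the utility, and the underlying inequality is sharp up to a factor of four. When marginal utility is bounded above and away from zero, we find the exact worst-case loss in utility. For linear quadratic networks with additive noise and strictly concave differentiable utility, we determine the information rent up to a bounded term and show that it grows logarithmically.

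**Keywords:** Systemic Risk · Dynamic Contracts · Moral Hazard · Risk Aversion · Separation Principle

## 1 Introduction

Cyber risk spreads along the links of an enterprise network, and the work of containing it is usually delegated. Chen, Zhu and Başar [3] model this delegation as a principal-agent problem. The risk profile of $N$ nodes follows a diffusion, the manager (agent) controls its drift through hidden effort, and the owner (principal) pays according to the observed path. They reformulate contract design as a stochastic control problem in which the agent's continuation cost is an additional state with controlled volatility.

That problem is difficult in general. The separation principle [3, Theorem 3] removes the additional state under three conditions: the two running costs are separable, (S1) and (S2), and the agent's terminal cost is linear, (L1). The certainty equivalence principle of [3, Section 5] also requires (L1). This condition makes the agent indifferent to payment risk, so the principal loses nothing by paying a fixed fee minus her realized loss. We call such a contract a *residual contract*.

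A risk-averse agent values insurance, which a residual contract does not provide. We show that the principal nevertheless gains little from any other contract. Let $F(w)$ be her optimal cost when the agent must receive utility $w$, and let $G(w)$ be her optimal cost over residual contracts. The function $G$ comes from a drift-control problem with one decision maker and no incentive constraint. Let $\Lambda$ bound the curvature of the effort cost in units of the noise. For the cost $\frac12\sum_iR_i(E^i)^2$ and independent noises of sizes $\Sigma_i$, one may take $\Lambda=\max_iR_i\Sigma_i^2$, which is a property of a single node.

Throughout, effort and terminal payment are unconstrained, and the assumptions of Section 2 are in force. Our contributions are the following.

1) We prove a separation principle without (S1), (S2) or (L1). For every $s>0$ and every $w$ with $F(w)<\infty$,
$$0\le G(w)-F(w)\le\frac{F(w+s)-F(w)}{(1-e^{-s/\Lambda})^2}.$$
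The denominator cannot be improved by a factor larger than four (Theorem 1 and Section 6.2).

2) We deduce two-sided bounds on $F$ in terms of $G$ alone. For convex losses, additive noise and a fixed intermediate payment, they read $G(w-\frac52\Lambda)\le F(w)\le G(w)$ (Corollary 1).

3) When marginal utility varies by a factor of at most $b$, we find the exact worst-case utility loss of residual contracts. It is at most $\Lambda(\log b)^2/8$ and vanishes under (L1) (Theorem 2).

4) For linear quadratic (LQ) networks with additive noise, no intermediate payment and strictly concave differentiable utility, we compute the information rent up to a bounded term (Theorem 3). For $N$ comparable nodes and a fixed full-information wage, the rent has order $\log N$, while $G-F$ stays bounded.

### 1.1 Related Work

The reduction of contract design to stochastic control is due to Sannikov [21] and, in general form, to Cvitanić, Possamaï and Touzi [4]. Recent work on the reduced problem addresses existence of randomized optima [13], regularity of the value function [20] and limited liability [1].

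Further reductions are known under special preferences or costs. For a risk-neutral agent and a fixed horizon, Lin, Ren, Touzi and Yang [16, Proposition 3.1] prove that hidden action is costless in a general non-Markovian model. Huang and Touzi [10] characterize the principal's value by one backward SDE when the agent is risk neutral or both parties have exponential utilities. The latter is the setting of Holmström and Milgrom [9]. Cvitanić, Wan and Zhang [5] allow general utilities, with a quadratic cost proportional to relative entropy. This is the case $\mu=\Lambda$ of Assumption 1 below. Related static models appear in [8, 18]. Our bounds allow general concave utilities together with anisotropic, state-dependent and nonquadratic costs.

The idea that an agent who can smooth risk over time may be made the residual claimant appears in Fudenberg, Holmström and Milgrom [7], as a limit result for patient agents. Hébert [8] proves approximate optimality of debt, and Dütting, Roughgarden and Talgam-Cohen [6] bound the loss from linear contracts for risk-neutral agents. We know of no earlier dimension-free comparison between residual and optimal contracts for a general risk-averse agent. Our main estimate borrows Burkholder's method of special functions for martingale inequalities [2].

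### 1.2 Organization of the Paper

Section 2 states the model. Section 3 analyzes the agent's incentives. Section 4 proves the separation principle. Section 5 compares with full information. Section 6 gives examples that establish sharpness, and Section 7 concludes.

## 2 Problem Formulation

This section puts the model of [3] in weak form and defines the two design problems that we compare.

### 2.1 Systemic Cyber Risk Management

Let $B$ be the coordinate process on $N$-dimensional Wiener space $(\Omega,\mathbb P)$ over $[0,T]$. Let $Y$ solve
$$dY_t=AY_t\,dt+\Sigma_t(Y_t)\,dB_t,\qquad Y_0=y_0,$$
where $\Sigma$ is Borel, bounded, invertible and uniformly Lipschitz in $y$. Then $Y$ and $B$ generate the same augmented filtration $(\mathcal Y_t)$.

A *strategy* of the agent is a probability measure $Q$ with finite relative entropy $H(Q)=\mathbb E^Q\log(dQ/d\mathbb P)$. We denote the set of strategies by $\mathcal Q$. We use two standard facts from Girsanov theory; see [14, 15] and [17, Chapters 5–7].

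**(G1)** Each $Q\in\mathcal Q$ has a progressively measurable drift $a=a^Q$ such that $B^Q=B-\int a\,dt$ is a $Q$-Brownian motion. Its density process satisfies $dD^Q=D^Qa\cdot dB$, and $H(Q)=\frac12\mathbb E^Q\int_0^T|a_t|^2dt$. If $Q\sim\mathbb P$, every $Q$-martingale is a constant plus a stochastic integral with respect to $B^Q$.

**(G2)** Let $W$ be a Brownian motion on any filtered space, and let $a$ be progressively measurable with $\mathbb E\int_0^T|a_t|^2dt<\infty$. Then the law of $W+\int a\,dt$ belongs to $\mathcal Q$. Its drift is the conditional expectation of $a_t$ given the past of this process.

The effort associated with $Q$ is $E_t=-\Sigma_t(Y_t)a_t^Q$. Thus
$$dY_t=AY_t\,dt-E_t\,dt+\Sigma_t(Y_t)\,dB_t^Q .$$

### 2.2 Dynamic Principal-Agent Model

A contract consists of a progressively measurable payment flow $p$, with values in a compact set $\mathcal P$, and a real $\mathcal Y_T$-measurable payment $c_T$. With $M_T=c_T+\int_0^Tp_t\,dt$ and Borel cost functions, the costs in [3] are
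$$J_A=\mathbb E^Q\Big[\int_0^Te^{-rt}f_A(t,p_t,E_t)\,dt+e^{-rT}h_A(M_T)\Big],$$
$$J_P=\mathbb E^Q\Big[\int_0^Te^{-rt}f_P(t,Y_t,p_t)\,dt+e^{-rT}\big(c_T+h_P(Y_T)\big)\Big].$$
We describe a contract by $(p,\pi)$, where $\pi=e^{-rT}M_T$, and we set
$$U(x)=-e^{-rT}h_A(e^{rT}x),\qquad g_t(a)=e^{-rt}f_A\big(t,p_t,-\Sigma_t(Y_t)a\big),$$
$$C^p(Q)=\mathbb E^Q\int_0^Tg_t(a_t^Q)\,dt,$$
$$L^p=\int_0^T\big(e^{-rt}f_P(t,Y_t,p_t)-e^{-rT}p_t\big)dt+e^{-rT}h_P(Y_T).$$
The agent's utility is then $-J_A=\mathbb E^QU(\pi)-C^p(Q)$. The principal's realized cost is $X=L^p+\pi$, and $J_P=\mathbb E^QX$. An expectation with infinite negative part is taken to be $-\infty$.

**Assumption 1.** The function $U:\mathbb R\to\mathbb R$ is concave and strictly increasing. There are constants $0<\mu\le\Lambda$ such that every $g_t$ is $\mu$-strongly convex on $\mathbb R^N$ and has a $\Lambda$-Lipschitz gradient. The quantities $g_t(0)$ and $\nabla g_t(0)$ are uniformly bounded.

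**Assumption 2.** There is a random variable $\bar L\ge0$, with $\mathbb E^{\mathbb P}e^{k\bar L}<\infty$ for all $k$, such that $L^p\ge-\bar L$ for all $p$.

Assumption 2 holds if $f_P$ and $h_P$ are bounded below by $-C(1+|y|)$. The general results use no other property of the loss, so $L^p$ may be any real path functional that satisfies it.

*Remark:* We impose no constraint on $E_t$ and no sign condition on $c_T$. Such constraints appear in the formulation of [3], but its Theorems 3 and 4 are derived without them. Our results make no claim about the constrained problems. They also do not cover the unbounded volatility $D_t\,\mathrm{diag}(Y_t)$ of [3, Section 4.4].

**Definition 1 (Incentive Compatibility).** Let
$$V(p,\pi)=\sup_{Q\in\mathcal Q}\{\mathbb E^QU(\pi)-C^p(Q)\}.$$
A strategy $Q$ is incentive compatible (IC) if this supremum is finite and attained at $Q$. The mechanism $(p,\pi,Q)$ is *admissible* if, in addition, $X\in L^1(Q)$. We call $V(p,\pi)$ its value.

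With reservation utility $w=-\underline J_A$, the principal's problem is
$$\text{(O-P)}:\qquad F(w)=\inf\{\mathbb E^QX:\ (p,\pi,Q)\text{ admissible},\ V(p,\pi)\ge w\}.$$
We do not assume that the infimum is attained.

**Definition 2 (Residual Contract).** The residual contract with fee $m$ and flow $p$ is $(p,m-L^p)$. Define
$$\text{(O-R)}:\qquad S(m)=\sup_{p,\,Q}\{\mathbb E^QU(m-L^p)-C^p(Q)\},\qquad G(w)=\inf\{m:S(m)>w\}.$$

Under a residual contract the principal's cost is the constant $m$. Problem (O-R) has states $Y$ and the accumulated loss, and its controls enter only the drift.

We record three elementary bounds. Let $u_0>0$ be a supergradient of $U$ at $0$. Concavity, strong convexity and the entropy inequality give, for every $\varepsilon>0$,
$$U(x)\le U(0)+u_0x,\qquad C^p(Q)\ge\tfrac\mu2H(Q)-C_0,\qquad \mathbb E^Q\bar L\le\varepsilon H(Q)+C_\varepsilon.\tag{1}$$
Consequently $X^-\in L^1(Q)$ whenever $U(\pi)\in L^1(Q)$, and for some constant $C_1$,
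$$F(w)\ge w/u_0-C_1.\tag{2}$$

### 2.3 Overview of the Methodology

Fix a mechanism and a fee $m$. If the realized cost $X$ is at most $m$ with substantial probability, the agent can steer toward that event cheaply. The residual contract with fee $m$ is then almost as good for him (Proposition 1).

If instead $X$ often exceeds $m$ although its mean is below $m$, the principal can induce him to steer toward her favorable outcomes. This lowers her cost and lowers his utility by a prescribed amount (Proposition 2). The separation principle follows from these two estimates.

## 3 Analysis of Risk Manager's Incentives

In this section we fix $p$ and write $C=C^p$. For $Q\in\mathcal Q$ with drift $a$, define
$$\xi^Q=\int_0^Tg_t(a_t)\,dt+\int_0^T\nabla g_t(a_t)\cdot dB_t^Q .$$
Then $\xi^Q\in L^1(Q)$ and $\mathbb E^Q\xi^Q=C(Q)$.

We use two standard inequalities for a convex function $g$ with $\Lambda$-Lipschitz gradient [19, Theorem 2.1.5]. With $v=(\nabla g(a')-\nabla g(a))/\Lambda$,
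$$g(a)-g(a')-\nabla g(a')\cdot(a-a')\ge\tfrac\Lambda2|v|^2,\qquad (a'-a)\cdot v\ge|v|^2.\tag{3}$$

### 3.1 Terminal Payment Analysis

**Lemma 1.** *Let $Q,Q'\in\mathcal Q$ have drifts $a,a'$, with $Q'\sim\mathbb P$. Put $v_t=(\nabla g_t(a_t')-\nabla g_t(a_t))/\Lambda$. Then, $Q$-almost surely,*
$$\frac{\xi^{Q'}-\xi^Q}{\Lambda}\le\int_0^Tv_t\cdot dB_t^Q-\frac12\int_0^T|v_t|^2dt .$$
*In particular, $\mathbb E^Q\exp((\xi^{Q'}-\xi^Q)/\Lambda)\le1$.*

*Proof.* Since $dB^{Q'}=dB^Q-(a'-a)dt$,
$$\xi^{Q'}-\xi^Q=\Lambda\int_0^Tv\cdot dB^Q-\int_0^T\big[g_t(a)-g_t(a')-\nabla g_t(a')\cdot(a-a')\big]dt .$$
Apply (3). The last assertion holds because a stochastic exponential is a supermartingale. ∎

The next lemma is the familiar representation of IC contracts [3, 4, 21]. We include a proof for our class of strategies.

**Lemma 2.** *A strategy $Q\in\mathcal Q$ is IC for $(p,\pi)$ with value $w$ if and only if $Q\sim\mathbb P$ and $U(\pi)=w+\xi^Q$. A contract has at most one IC strategy.*

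*Proof.* Suppose that $Q\sim\mathbb P$ and $U(\pi)=w+\xi^Q$. For any $\tilde Q\in\mathcal Q$, Lemma 1 and Jensen's inequality give $\mathbb E^{\tilde Q}\xi^Q\le C(\tilde Q)$. Equality holds for $\tilde Q=Q$. Hence $Q$ is IC with value $w$.

For the converse, note that $\tilde g_t=g_t-\frac\mu2|\cdot|^2$ is convex and
$$C(Q)-\mu H(Q)=\mathbb E^{\mathbb P}\int_0^TD_t^Q\,\tilde g_t(a_t^Q)\,dt .$$
The pair $(D^Q,D^Qa^Q)$ is affine in $Q$, and the perspective of a convex function is convex. Therefore $C-\mu H$ is convex. In particular $C$ is strictly convex, which gives uniqueness.

Let $Q$ be IC with value $w$, and suppose that $Q\not\sim\mathbb P$. Choose a $Q$-null event of positive $\mathbb P$-probability on which $\pi$ is bounded. Let $\tilde Q$ be $\mathbb P$ conditioned on this event. Since $Q$ and $\tilde Q$ are singular,
$$H((1-\varepsilon)Q+\varepsilon\tilde Q)\le(1-\varepsilon)H(Q)+\varepsilon H(\tilde Q)-\varepsilon\log(1/\varepsilon).$$
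The mixture thus gives the agent at least $w-O(\varepsilon)+\mu\varepsilon\log(1/\varepsilon)$. This exceeds $w$ for small $\varepsilon$, a contradiction.

Finally, let $\chi$ be bounded with $\mathbb E^Q\chi=0$, and write $\chi_t=\mathbb E^Q[\chi|\mathcal Y_t]=\int_0^t\psi\cdot dB^Q$. For small $|\varepsilon|$, the strategy $Q_\varepsilon=(1+\varepsilon\chi)Q$ has drift $a+\varepsilon\psi/(1+\varepsilon\chi_t)$. Because $\nabla g_t$ is Lipschitz,
$$C(Q_\varepsilon)-C(Q)=\varepsilon\,\mathbb E^Q\int_0^T\big(\chi_tg_t(a_t)+\psi_t\cdot\nabla g_t(a_t)\big)dt+O(\varepsilon^2)=\varepsilon\,\mathbb E^Q[\chi\xi^Q]+O(\varepsilon^2).$$
Optimality gives $\mathbb E^Q[\chi(U(\pi)-\xi^Q)]=0$ for all such $\chi$. Hence $U(\pi)-\xi^Q$ is constant, and its mean is $w$. ∎

### 3.2 Incentives under Residual Contracts

**Lemma 3.** *Every residual contract has an IC strategy. Moreover, $S$ is finite and $F\le G$.*

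*Proof.* Let $\pi=m-L^p$. By (1), the agent's utility is at most $C'-\frac\mu4H(Q)$, with $C'$ independent of $p$. It is finite when $Q$ is $\mathbb P$ conditioned on $\{|\pi|\le n\}$ for large $n$. Hence $S(m)$ is finite, and a maximizing sequence for the fixed flow $p$ has bounded entropy. Along a subsequence its densities converge weakly in $L^1(\mathbb P)$, and the limit lies in $\mathcal Q$.

If $|Z|$ has all exponential moments, the entropy inequality shows that $Q\mapsto\mathbb E^QZ$ is weakly continuous on sets of bounded entropy. On such sets, $\mathbb E^QU(\pi)=\inf_n\mathbb E^Q[U(\pi)\vee(-n)]$ is therefore upper semicontinuous. Likewise,
$$C(Q)=\sup_\zeta\mathbb E^Q\Big[\int_0^T\zeta_t\cdot dB_t-\int_0^Tg_t^*(\zeta_t)\,dt\Big]$$
is lower semicontinuous. Here $g_t^*$ is the convex conjugate and $\zeta$ ranges over bounded progressively measurable processes. The supremum is approached by $\zeta=\nabla g(a)\mathbf 1_{\{|a|\le n\}}$.

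The limit is thus IC. The mechanism is admissible because $X=m$, and $F\le G$ follows. ∎

**Proposition 1.** *Let $(p,\pi,Q)$ be admissible with value $w$. For every $m$,*
$$Q(X\le m)\le\mathbb E^Q\exp\Big(\frac{U(\pi+m-X)-U(\pi)}{\Lambda}\Big)\le\exp\Big(\frac{S(m)-w}{\Lambda}\Big).\tag{4}$$

*Proof.* The first inequality holds because $U$ is increasing. Let $Q'$ be IC for the residual payment $m-L^p=\pi+m-X$, with value $w'\le S(m)$. By Lemma 2,
$$U(\pi+m-X)-U(\pi)=w'-w+\xi^{Q'}-\xi^Q .$$
Now apply Lemma 1. ∎

## 4 The Principal's Problem: Separation under Risk Aversion

We first show how the principal can turn variability in her realized cost into a saving. We then derive the separation principle.

### 4.1 Improvement of a Given Contract

**Proposition 2.** *Let $(p,\pi,Q)$ be admissible with value $w$ and expected cost $J=\mathbb E^QX$. For $m>J$, put*
$$\vartheta=Q\Big(\max_{t\le T}\mathbb E^Q[X|\mathcal Y_t]\ge m\Big).$$
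*Then, for every $s>0$,*
$$F(w-s)\le m-\frac{m-J}{1-\vartheta(1-e^{-s/\Lambda})}.\tag{5}$$

*Proof.* Let $a$ be the drift of $Q$. Recall that $Q\sim\mathbb P$.

*Step 1: two martingales.* Take $K$ so large that
$$n_t=\mathbb E^Q[\min(m-X,K)\,|\,\mathcal Y_t]$$
has $n_0>0$. Let $\tau=\inf\{t:n_t\le0\}\wedge T$ and $\Omega_+=\{n_\tau>0\}$. Then $Q(\Omega_+^c)\ge\vartheta$. For $\varepsilon\in(0,1)$, set
$$Z_t=n_{t\wedge\tau}+\varepsilon^2,\qquad q_t=\mathbb E^Q[\mathbf 1_{\Omega_+}+\varepsilon\mathbf 1_{\Omega_+^c}\,|\,\mathcal Y_t].$$
Both martingales are bounded, bounded away from zero, and constant after $\tau$. Write
$$dZ=Z\gamma\cdot dB^Q,\qquad dq=\beta\cdot dB^Q,\qquad\theta=\beta+(1-q)\gamma .$$
Since $|\theta|^2dt\le2\,d\langle q\rangle+2\varepsilon^{-4}d\langle Z\rangle$, the martingale $\int\theta\cdot dB^Q$ is in BMO.

*Step 2: the change of effort.* Define $z$, $\alpha$ and $v$ by $z_0=e^{-s/\Lambda}$ and
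$$dz_t=z_tv_t\cdot dB_t^Q,\qquad\alpha_t=(1-z_t)\theta_t,\qquad v_t=\frac{\nabla g_t(a_t+\alpha_t)-\nabla g_t(a_t)}{\Lambda}.\tag{6}$$
As a function of $z\in[0,1]$, the diffusion coefficient is $2|\theta_t|$-Lipschitz and has norm at most $z(1-z)|\theta_t|$. Extend it by zero outside $[0,1]$. Localizing $\int|\theta|^2dt$ gives a unique solution, which stays in $[0,1]$. Both $z$ and $1-z$ are positive multiples of stochastic exponentials with integrands bounded by $|\theta|$. Hence $0<z<1$.

Let $D$ be the stochastic exponential of $\int\alpha\cdot dB^Q$. The exponential of a continuous BMO martingale is a uniformly integrable martingale [12, Theorem 2.3]. Thus $Q_\infty=D_TQ$ is a probability measure equivalent to $Q$.

*Step 3: a submartingale.* Put $\bar q=1-q$, $\bar z=1-z$ and
$$k=1-\bar q\bar z=q+\bar qz\ge\varepsilon .$$
We claim that $DZ/k$ is a local $Q$-submartingale. Define
$$\eta=\frac{\bar qz}{k}\in[0,1],\qquad u=\gamma-\frac{\bar z\beta}{k},\qquad\omega=\frac{\bar z\beta}{k}+\eta v .$$
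Then $dk=k\,\omega\cdot dB^Q-z\,\beta\cdot v\,dt$. By Itô's formula, the drift of $DZ/k$ is $(DZ/k)\Delta$, where
$$\Delta=(\alpha-\omega)\cdot(\gamma-\omega)+\frac zk\,\beta\cdot v .$$
The choice of $\alpha$ gives $\alpha-\bar z\beta/k=\bar q\bar zu$. Hence
$$\alpha-\omega=\bar q\bar zu-\eta v,\qquad\gamma-\omega=u-\eta v,\qquad\beta/k=\alpha/\bar z-\bar qu .$$
Substitute these expressions, and use $\eta\bar q\bar z+z\bar q=\eta$. Since $\alpha\cdot v\ge|v|^2$ by (3),
$$\begin{aligned}\Delta&=\bar q\bar z|u|^2-2\eta\,u\cdot v+\eta^2|v|^2+\frac z{\bar z}\,\alpha\cdot v\\&\ge\bar q\bar z|u|^2-2\eta\,u\cdot v+\Big(\eta^2+\frac z{\bar z}\Big)|v|^2 .\end{aligned}$$
This quadratic form has nonnegative diagonal coefficients, and its determinant is
$$\bar q\bar z\Big(\eta^2+\frac z{\bar z}\Big)-\eta^2=k\eta(1-\eta)\ge0 .$$
So $\Delta\ge0$, which proves the claim.

It follows that the bounded process $Z/k$ is a $Q_\infty$-submartingale. On $\Omega_+$ we have $k_\tau=1$. On $\Omega_+^c$ we have $Z_\tau=\varepsilon^2$ and $k_\tau\ge\varepsilon$. In both cases $Z_\tau/k_\tau\le n_\tau+\varepsilon$. Therefore
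$$\mathbb E^{Q_\infty}n_\tau\ge\frac{Z_0}{k_0}-\varepsilon\ge\frac{n_0}{1-(1-\varepsilon)\vartheta(1-e^{-s/\Lambda})}-\varepsilon .\tag{7}$$

*Step 4: the new contract.* Let $\tau_j=\tau\wedge\inf\{t:D_t\ge j\}$ and $Q_j=D_{\tau_j}Q$. The density $D_{\tau_j}$ is positive and bounded, so $Q_j\in\mathcal Q$ and $Q_j\sim\mathbb P$. The drift of $Q_j$ is $a+\alpha\mathbf 1_{[0,\tau_j]}$. Lemmas 1 and 2 and equation (6) give
$$w-s+\xi^{Q_j}\le w-s+\xi^Q+\Lambda\log(z_{\tau_j}/z_0)=U(\pi)+\Lambda\log z_{\tau_j}\le U(\pi).$$
Since $U$ is continuous and unbounded below, the payment $\pi_j=U^{-1}(w-s+\xi^{Q_j})$ is well defined, and $\pi_j\le\pi$.

By Lemma 2, $Q_j$ is IC for $(p,\pi_j)$ with value $w-s$. The new realized cost is at most $X\in L^1(Q_j)$, and its negative part is integrable by (1). The new mechanism is thus admissible, and
$$m-F(w-s)\ge\mathbb E^{Q_j}[m-X]\ge\mathbb E^Q[D_{\tau_j}n_T]=\mathbb E^Q[D_{\tau_j}n_{\tau_j}]=\mathbb E^{Q_\infty}n_{\tau_j}.$$
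As $0\le n_{\tau_j}\le K$, the right side tends to $\mathbb E^{Q_\infty}n_\tau$. Apply (7), then let $\varepsilon\to0$ and $K\to\infty$. ∎

### 4.2 Separation Principle

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, let $w\in\mathbb R$, $s>0$ and $\kappa=(1-e^{-s/\Lambda})^2$. Then $F(w)\le G(w)$ and*
$$\kappa\,G(w)+(1-\kappa)F(w)\le F(w+s).\tag{8}$$
*In particular, whenever $F(w)<\infty$,*
$$0\le G(w)-F(w)\le2\big[F(w+\tfrac54\Lambda)-F(w)\big].\tag{9}$$

*Proof.* Lemma 3 gives $F\le G$. For (8), assume $F(w+s)<\infty$. Take an admissible mechanism with value $w'\ge w+s$ and expected cost $J$, and take $m<G(w)$. It suffices to prove
$$\kappa m+(1-\kappa)F(w)\le J .$$
This is clear if $m\le J$, because $F(w)\le J$.

Suppose $m>J$. Since $S(m)\le w$, Proposition 1 gives $Q(X\le m)\le e^{-s/\Lambda}$. Hence $\vartheta\ge1-e^{-s/\Lambda}$ in Proposition 2, and
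$$F(w)\le F(w'-s)\le m-\frac{m-J}{1-\kappa}.$$
This rearranges to the required inequality. Finally, $(1-e^{-5/4})^2>\frac12$ gives (9). ∎

The constant $\mu$ does not enter these bounds. The next corollary estimates the optimal cost from (O-R) alone.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold for every $w$.*

*(a) In general,*
$$\sum_{j\ge1}2^{-j}\,G\big(w-\tfrac54j\Lambda\big)\le F(w)\le G(w).$$

*(b) Suppose that $\Sigma_t$ does not depend on $y$, that $\mathcal P$ is a single point, and that the loss is a convex functional of the path of $Y$. Then*
$$G(w-\tfrac52\Lambda)\le F(w)\le G(w).$$

*(c) If all slopes of $U$ are at least $\underline u>0$, then $G(w)-F(w)\le5\Lambda/(2\underline u)$.*

*Proof.* (a) Put $s=\frac54\Lambda$. Theorem 1 gives $F(w)\ge\frac12G(w-s)+\frac12F(w-s)$. Iterate this inequality, and use $\liminf_j2^{-j}F(w-js)\ge0$, which follows from (2).

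(b) We show that $S$ is concave. Let $Q^0,Q^1$ be IC for the fees $m_0,m_1$. The Yamada–Watanabe coupling [11, Section 5.3.D] realizes $Q^0$ and $Q^1$ as the laws of $W+\int a^0dt$ and $W+\int a^1dt$, with one Brownian motion $W$ on one filtered space.

Take a convex combination of these two processes. By (G2), its law is a strategy. Since $g_t$ is deterministic and convex, Jensen's inequality bounds its effort cost by the same combination of the two costs. The path $Y$ is affine in the driving process, so $U(m-L^p)$ is jointly concave in $m$ and that process. Thus $S$ is concave and $G$ is convex. Apply Jensen's inequality to (a), using $\sum_jj2^{-j}=2$.

(c) Replacing $\pi$ by $U^{-1}(U(\pi)+s)\le\pi+s/\underline u$ preserves the IC strategy. Hence $F(w+s)\le F(w)+s/\underline u$. Also $F(w)\le G(w)<\infty$, because $S(m)\to\infty$ as $m\to\infty$. Apply (9). ∎

When an optimal contract exists, its payment is also close to a residual payment.

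**Corollary 2.** *Suppose that $(p,\pi,Q)$ attains $F(w)$ and that $\lambda=\liminf_{s\downarrow0}(F(w)-F(w-s))/s$ is finite. Then, for every $x>0$,*
$$Q\big(|\pi-(F(w)-L^p)|\ge x\big)\le2\sqrt{\Lambda\lambda/x}.$$

*Proof.* Let $Z_t=\mathbb E^Q[X|\mathcal Y_t]-F(w)$, and fix $0<y\le x$. Proposition 2 with $m=F(w)+y$ gives
$$F(w)-F(w-s)\ge y\,\vartheta\,(1-e^{-s/\Lambda}).$$
Letting $s\downarrow0$ yields $\vartheta=Q(\max_tZ_t\ge y)\le\Lambda\lambda/y$.

The martingale $y-Z$, stopped when it reaches zero, is nonnegative with mean $y$. By Markov's inequality, $Q(\max_tZ_t<y,\ Z_T\le-x)\le y/x$. Thus $Q(|Z_T|\ge x)\le\Lambda\lambda/y+y/x$. Optimize over $y$. The claim is trivial when $\Lambda\lambda>x$. ∎

### 4.3 Sharp Bound under Bounded Marginal Utility

For $b>1$, define
$$\nu=\frac{\log b}{b-1},\qquad\delta(b)=\nu-1-\log\nu .$$
For $b=1$, put $\nu=1$ and $\delta(1)=0$. The number $e^{\delta(b)}$ is Specht's ratio [22]. Since
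$$\delta(b)=\max_{0\le x\le1}\{\log(1-x+xb)-x\log b\},$$
Hoeffding's lemma gives $\delta(b)\le(\log b)^2/8$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that all slopes of $U$ lie in $[\underline u,b\underline u]$, where $\underline u>0$. Then*
$$G\big(w-\Lambda\delta(b)\big)\le F(w)\le G(w)\qquad\text{for all }w.$$
*For each $b>1$, the constant $\delta(b)$ is the smallest one that is valid for all such models.*

*Proof.* The line $x\mapsto e^{1-\nu}(\nu+x)$ is tangent to $e^x$ at $1-\nu$ and to $e^{bx}$ at $1/b-\nu$. Hence
$$e^{\min(x,bx)}\ge e^{1-\nu}(\nu+x)\qquad\text{for all }x.\tag{10}$$
Take an admissible mechanism with value at least $w$ and expected cost $J$. The variable $x=\underline u(J-X)/\Lambda$ has mean zero, and
$$U(\pi+J-X)-U(\pi)\ge\Lambda\min(x,bx).$$
By (4) and (10),
$$e^{(S(J)-w)/\Lambda}\ge\nu e^{1-\nu}=e^{-\delta(b)} .$$
For $m>J$ we have $S(m)\ge S(J)+\underline u(m-J)>w-\Lambda\delta(b)$. Therefore $G(w-\Lambda\delta(b))\le J$. Sharpness is proved in Section 6.1. ∎

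*Remark:* Under (L1) we have $U(x)=\underline ux$ and $b=1$, so
$$F(w)=G(w)=\frac w{\underline u}+\inf_{p,Q}\Big\{\mathbb E^QL^p+\frac{C^p(Q)}{\underline u}\Big\}.$$
Under (S1) and (S2), this infimum splits into the subproblems (SP1) and (SP2) of [3, Theorem 3]. Within our assumptions, that theorem is the case $b=1$.

## 5 Benchmark Scenario: Information Rent under Risk Aversion

Let $F^b(w)$ be the full-information cost. It is defined as in (O-P), except that the principal prescribes $Q$ and need only ensure $\mathbb E^QU(\pi)-C^p(Q)\ge w$. The information rent is $I_R=F(w)-F^b(w)$.

Consider the LQ setting with additive noise:
$$\mathcal P=\{0\},\qquad f_A=\tfrac12E^{\mathsf T}R_tE,\qquad f_P=h_P=\rho^{\mathsf T}y,\qquad\Sigma_t(y)=\Sigma_t .$$
As in [3, Theorem 4], let $K_t$ solve
$$\dot K_t+(A-rI)^{\mathsf T}K_t+\rho=0,\qquad K_T=\rho .$$
Set $\sigma_t=e^{-rt}\Sigma_t^{\mathsf T}K_t$ and $\Gamma_t=e^{-rt}\Sigma_t^{\mathsf T}R_t\Sigma_t$. Then $g_t(a)=\frac12a^{\mathsf T}\Gamma_ta$, and the eigenvalues of $\Gamma_t$ lie in $[\mu,\Lambda]$ by Assumption 1. Itô's formula for $e^{-rt}K_t^{\mathsf T}Y_t$ gives
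$$L=K_0^{\mathsf T}y_0+\int_0^T\sigma_t\cdot dB_t .$$
Define
$$\mathcal I_t=\int_t^T\sigma_s^{\mathsf T}\Gamma_s^{-1}\sigma_s\,ds=\int_t^Te^{-rs}K_s^{\mathsf T}R_s^{-1}K_s\,ds,\qquad\Theta=\frac12\int_0^T\frac{|\sigma_t|^2}{1+\mathcal I_t}\,dt .$$
Since $-\mu\dot{\mathcal I}_t\le|\sigma_t|^2\le-\Lambda\dot{\mathcal I}_t$,
$$\frac\mu2\log(1+\mathcal I_0)\le\Theta\le\frac\Lambda2\log(1+\mathcal I_0),\qquad\int_0^t\frac{|\sigma_s|^2\,ds}{(1+\mathcal I_s)^2}\le\frac\Lambda{1+\mathcal I_t}.\tag{11}$$

**Theorem 3.** *In this LQ setting, let Assumption 1 hold, with $U$ differentiable and strictly concave. Fix $\pi_*\in\mathbb R$, and put*
$$\lambda=1/U'(\pi_*),\qquad w=U(\pi_*)-\mathcal I_0/(2\lambda^2).$$
*Then $\pi_*$ is the full-information wage at $w$. There is a constant $C_*$, depending only on $U,\pi_*,\mu,\Lambda$, such that whenever $\mathcal I_0\ge C_*$,*
$$|I_R-\lambda\Theta|\le C_*,\qquad0\le G(w)-F(w)\le C_* .$$
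*Moreover, every residual contract induces an effort $E_t=\phi_tR_t^{-1}K_t$ for some scalar process $\phi_t\ge0$.*

*Proof.* All constants below depend only on $U,\pi_*,\mu,\Lambda$.

*Step 1: reduction.* Let $\varphi(x)=U(\pi_*)+x/\lambda-U(\pi_*+x)\ge0$. By strict concavity, $\varphi(x)\ge\varepsilon|x|-C$ for some $\varepsilon>0$.

Write the drift of $Q$ as $a=-\Gamma^{-1}\sigma/\lambda+\alpha$, and put $m_*=\pi_*+K_0^{\mathsf T}y_0-\mathcal I_0/\lambda$. For integrable $\pi$, expanding the square gives
$$\mathbb E^QU(\pi)-C^p(Q)=w+\frac{\mathbb E^QX-m_*}{\lambda}-\mathbb E^Q\Big[\varphi(\pi-\pi_*)+\frac12\int_0^T\alpha^{\mathsf T}\Gamma\alpha\,dt\Big].$$
Hence $F^b(w)=m_*$, attained at $\pi=\pi_*$ and $\alpha=0$. For the residual contract with fee $m_*+d$, the same identity gives
$$S(m_*+d)=w+\frac d\lambda-\Psi(d),\qquad\Psi(d)=\inf_Q\mathbb E^Q\Big[\varphi(x_T)+\frac12\int_0^T\alpha^{\mathsf T}\Gamma\alpha\,dt\Big],\tag{12}$$
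where $x_t=d-\int_0^t\sigma\cdot(dB^Q+\alpha\,ds)$.

*Step 2: lower bound on $\Psi$.* Let
$$y_t=-\int_0^t\frac{\sigma_s}{1+\mathcal I_s}\cdot dB_s^Q,\qquad\tau=\inf\{t:|y_t|=\varepsilon\}\wedge T .$$
By (11), $Q(\tau<t)\le\Lambda/(\varepsilon^2(1+\mathcal I_t))$. We have $\varphi(x_T)\ge y_\tau x_T-C$ and
$$\mathbb E^Q[y_\tau x_T]=\mathbb E^Q\int_0^\tau\frac{|\sigma_t|^2}{1+\mathcal I_t}\,dt-\mathbb E^Q\int_0^Ty_{t\wedge\tau}\,\sigma_t\cdot\alpha_t\,dt .$$
By (11) again, the first term is at least $2\Theta-\Lambda^2/\varepsilon^2$. Add the quadratic cost to the second term and minimize pointwise in $\alpha$. The result is at least
$$-\frac12\int_0^T\mathbb E^Q[y_t^2]\,(-\dot{\mathcal I}_t)\,dt=-\frac12\int_0^T\frac{|\sigma_t|^2\,\mathcal I_t}{(1+\mathcal I_t)^2}\,dt\ge-\Theta .$$
Thus $\Psi(d)\ge\Theta-C_2$ for every $d$.

*Step 3: upper bound on $\Psi$.* Suppose $\mathcal I_0\ge1$, and choose $t_1$ with $\mathcal I_{t_1}=1$. On $[0,t_1]$, use the feedback $\alpha_t=\Gamma_t^{-1}\sigma_tx_t/(1+\mathcal I_t)$. Then $x_t/(1+\mathcal I_t)=d/(1+\mathcal I_0)+y_t$, so
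$$\mathbb E^Qx_{t_1}^2\le\frac{4d^2}{(1+\mathcal I_0)^2}+2\Lambda .$$
Itô's formula for $x_t^2/(2(1+\mathcal I_t))$ gives
$$\frac12\,\mathbb E^Q\int_0^{t_1}\alpha^{\mathsf T}\Gamma\alpha\,dt\le\frac{d^2}{2(1+\mathcal I_0)}+\Theta .$$

After $t_1$, use the law with $\alpha=0$, conditioned on $|x_T|\le1$. Before conditioning, $x_T-x_{t_1}$ is a centered Gaussian with variance in $[\mu,\Lambda]$. Given $\mathcal Y_{t_1}$, the conditioning therefore has relative entropy at most $C(1+x_{t_1}^2)$. By (G1), its quadratic cost is at most $\Lambda$ times this entropy. Since $\varphi$ is bounded on $[-1,1]$,
$$\Psi(d)\le\Theta+C_3\Big(1+\frac{d^2}{1+\mathcal I_0}\Big).$$

*Step 4: the rent.* Take $d=\lambda(\Theta+2C_3+1)$. By (11), $d^2\le1+\mathcal I_0$ once $\mathcal I_0$ is large. Then (12) and Step 3 give $S(m_*+d)>w$. Combining this with Step 2 and Corollary 1(b),
$$m_*+\lambda\big(\Theta-C_2-\tfrac52\Lambda\big)\le G(w-\tfrac52\Lambda)\le F(w)\le G(w)\le m_*+\lambda(\Theta+2C_3+1).$$
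This proves both estimates.

*Step 5: the effort.* Let $Q$, with drift $a$, be IC for a residual contract. Let $\psi$ be bounded and progressively measurable with $\sigma\cdot\psi\le0$. For $h>0$, shifting $B$ by $h\int\psi\,dt$ does not increase the loss. By (G2), the law of the shifted process has effort cost at most $\mathbb E^Q\int_0^Tg_t(a_t+h\psi_t)\,dt$.

Optimality therefore gives $\mathbb E^Q\int_0^Ta^{\mathsf T}\Gamma\psi\,dt\ge0$ for all such $\psi$. This forces $\Gamma_ta_t=-\phi_t\sigma_t$ with $\phi_t\ge0$. Equivalently, $E_t=\phi_tR_t^{-1}K_t$. ∎

*Remark:* Fix $U,\pi_*,\mu,\Lambda,r,T$. Suppose that the entries of $K_t$ and the eigenvalues of $R_t$ stay between positive constants as $N$ grows. Then $\mathcal I_0$ has order $N$, and the rent has order $\log N$. Thus the zero-rent conclusion of [3] fails under strict risk aversion, although the rent per node tends to zero. Since the rent is unbounded, the bound on $G-F$ could not have been obtained by comparing $G$ with $F^b$.

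*Remark:* Under a residual contract, risk aversion changes the intensity of effort, but the allocation across nodes stays proportional to the vector $R_t^{-1}K_t$ found in [3]. If $A$ and $\rho$ have nonnegative entries and $R_t$ is diagonal, this effort is nonnegative.

## 6 Case Studies

Two one-node examples show that the general bounds are tight. In both, $A=r=0$, $\Sigma=1$, $\mathcal P=\{0\}$ and $\Lambda=1$. Other values of $\Lambda$ follow by scaling the agent's utility and cost. Expectations are taken under $\mathbb P$.

### 6.1 Sharpness of Theorem 2

Let $g_t(a)=a^2/2$ and $U(x)=\min(x,bx)$. The effort cost equals $H$, so the Gibbs variational principle gives $S(m)=\log\mathbb Ee^{U(m-L)}$.

Choose $L$ with mean zero such that $-L$ takes the two values $1-\nu>0$ and $1/b-\nu<0$. The payment $\pi=0$ induces $Q=\mathbb P$, so $F(0)\le0$. Equality holds in (10) at both values of $-L$, so $S(0)=-\delta(b)$.

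Since $S$ is continuous and increasing, $G(w)>0\ge F(0)$ for every $w>-\delta(b)$. No smaller constant is therefore possible.

### 6.2 Near Sharpness of Theorem 1

**Proposition 3.** *Fix $s>0$. If (8) holds with a constant $\kappa\in(0,1)$ in every model satisfying Assumptions 1 and 2, with path-dependent losses allowed, then*
$$\kappa\le(1-e^{-2s/\Lambda})^2\le4(1-e^{-s/\Lambda})^2 .$$

*Proof.* Let $T=2$. Take $g_t(a)=a^2/4$ for $t\le1$ and $g_t(a)=a^2/2$ for $t>1$. Choose an event $\Omega_1\in\mathcal Y_1$ of probability $\varepsilon$, and an event $\Omega_2$ of probability $\eta$ determined by $B_2-B_1$. For $n\ge1/\eta$, set
$$L=\mathbf 1_{\Omega_1}\big(\tfrac12-\eta^{-1}\mathbf 1_{\Omega_2}\big),\qquad U(x)=\min(nx,x/n).$$
The payment $\pi=0$ gives $F(0)\le-\varepsilon/2$.

Consider any admissible mechanism, with value $w$ and density process $D$. Lemma 2 gives $U(\pi)=w+\frac12\log D_1+\log(D_2/D_1)$. With $\zeta=e^{U(\pi)}$ and $z=\mathbb E[\zeta|\mathcal Y_1]$, it follows that
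$$\mathbb Ez^2=e^{2w},\qquad D_2=e^{-2w}z\zeta .\tag{13}$$
If $\zeta\le1$, then $\zeta\pi=\zeta\log\zeta/n\ge-1/n$. If $\zeta>1$, then $\zeta\pi=n\zeta\log\zeta\ge(\zeta-1)/\eta$. In both cases,
$$\zeta\big(\pi-\eta^{-1}\mathbf 1_{\Omega_1\cap\Omega_2}\big)\ge-\frac1n-\eta^{-1}\mathbf 1_{\Omega_1\cap\Omega_2}.$$
Hence $\mathbb E[\zeta X|\mathcal Y_1]\ge\mathbf 1_{\Omega_1}(z/2-1)-1/n$. Multiply by $e^{-2w}z$ and take expectations, using $z^2/2-z\ge-\frac12$ and $\mathbb Ez\le e^w$. For $w\ge-s$ this yields
$$F(-s)\ge-\frac\varepsilon2e^{2s}-\frac{e^s}n .$$

Now take a residual contract with fee $m<\frac12$, and let $n\to\infty$. Then $\zeta\to0$ on $\Omega_1\setminus\Omega_2$, and $\zeta\le1+o(1)$ uniformly. By (13),
$$\limsup_ne^{2S(m)}\le1-\varepsilon+\varepsilon\eta^2 .$$
If the right side is less than $e^{-2s}$, we obtain $\liminf_nG(-s)\ge\frac12$.

Insert the three bounds in (8) with $w=-s$. Let $n\to\infty$, then $\eta\to0$, and then $\varepsilon\downarrow\varepsilon_0=1-e^{-2s}$. We get
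$$\frac\kappa2-\frac{(1-\kappa)\varepsilon_0}{2(1-\varepsilon_0)}\le-\frac{\varepsilon_0}2,$$
which is equivalent to $\kappa\le\varepsilon_0^2$. ∎

## 7 Conclusion

With unconstrained effort and terminal payment, and an effort cost of bounded curvature, contract design for a risk-averse manager reduces approximately to one drift-control problem and the choice of a fee. The error is at most twice the cost of a fixed increase in reservation utility, and the size of that increase depends only on the curvature bound. In LQ networks with additive noise and a fixed full-information wage, this error stays bounded while the information rent grows logarithmically.

The best constant in (8) lies between $(1-e^{-s/\Lambda})^2$ and $(1-e^{-2s/\Lambda})^2$, and we have not determined it. Extensions to limited liability and to compact effort sets also remain open.
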